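# GHOST OBSTRUCTIONS VANISH ONE NEURON ABOVE SATURATION FOR INPUTS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghost directions give a linear-algebraic test that can separate exact fits of a shallow ReLU network: two fits cannot be joined at fixed output if their activation labels lie in different components of the wall-closure graph. We determine, to within one neuron, the largest width at which this test can succeed. Consider scalar outputs and $n\ge d+2$ inputs in affine general position in $\mathbb R^d$, and let $m_{\rm sat}=\lceil (n-1)/(d+1)\rceil$. At every width $m\ge m_{\rm sat}+1$, we prove that the wall-closure graph is connected for every target. The associated loss-barrier bound is then zero, and closure tests that also use output-weight signs and faces of higher codimension separate nothing. For $2\le m\le (n-1)/(d+1)$, by contrast, every such batch has a realizable target with a disconnected graph. Actual barriers last longer: for each $2\le m\le (n-1)/2-d$, we construct an open set of batches with disconnected exact-fit fibers. Our proof also shows that, for $m\ge m_{\rm sat}+1$, any two networks with nonzero preactivations and positive definite empirical neural tangent kernel are joined by a parameter path on which the kernel stays positive definite.

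## 1 INTRODUCTION

A path of ReLU networks that keeps its training predictions fixed may have to cross many activation walls, and each crossing imposes a linear condition on the predictions. Anonymous (2027), cited below as [GD], turn these conditions into an obstruction to mode connectivity. For a batch $X=(x_1,\dots,x_n)$ and a scalar-output network with $m$ hidden neurons, they study the fiber $\mathcal F_y=E_X^{-1}(y)$ of

$$E_X:\theta\longmapsto (f_\theta(x_1),\dots,f_\theta(x_n)).$$

Their *wall-closure graph* $\Gamma_G(y)$ keeps an activation cell or wall when $y$ belongs to the Zariski closure of its image. Fits in different components of this graph lie in different components of $\mathcal F_y$, with a positive loss barrier between them. Only rank computations are needed.

We ask how far this method reaches. The five-point ghost example of [GD] satisfies $n=m(d+1)+1$, so it has exactly as many effective parameters as samples. Surplus parameters do not obviously remove the obstruction. Rank-deficient cells exist at every width, and the surplus may be spread over many neurons without making any one of them dispensable.

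We show that, for inputs in general position, the surplus can always be collected into a single neuron. The wall crossings that do so never lose an output direction, so they serve all targets in the initial output closure at once.

Assume $n\ge d+2$ and affine general position, and write $m_{\rm sat}=\lceil (n-1)/(d+1)\rceil$. We make three contributions.

1. For $m\ge m_{\rm sat}+1$, the graph $\Gamma_G(y)$ is connected for every $y$ (Theorem 1), as is its refinement by signs and arbitrary faces (Corollary 2). This width is optimal when $(n-1)/(d+1)$ is an integer at least two, and when $d=1$ and $n\ge5$ (Proposition 3).
2. On open sets of batches, positive loss barriers occur at every width $2\le m\le(n-1)/2-d$ (Proposition 4). For fixed $d\ge2$ and large $n$, this is about $(d+1)/2$ times the width at which the closure tests stop working.
3. For $m\ge m_{\rm sat}+1$, the regular parameters of $E_X$ form a path-connected set (Corollary 5). For $n\ge m(d+1)+d$, all maximal branches have the same dimension (Corollary 8).

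**Implications.** Above the saturation width, a disconnection certificate must use more than the image closures of signed cells and their intersections. Ghost walls may still occur there, but a route around them always exists.

## 2 BACKGROUND

### 2.1 Branches and wall images

Throughout, $d\ge1$, $n\ge d+2$, and $X$ is in affine general position. That is, any $d+1$ of the rows $\widetilde x_i^\top=(x_i^\top,1)$ of $\widetilde X$ are linearly independent. The network is

$$f_\theta(x)=\beta_0+\sum_{j=1}^m\alpha_j\,\mathrm{ReLU}(u_j^\top\widetilde x),\qquad u_j\in\mathbb R^{d+1}.$$

We abbreviate $u(i)=\widetilde x_i^\top u$ and $[m]=\{1,\dots,m\}$. For $Z\subseteq[n]$, let $\mathbb R^Z=\operatorname{span}\{e_i:i\in Z\}\subseteq\mathbb R^n$.

A *pattern* is a vector $s\in\{0,1\}^n$ for which the cone

$$K_s=\{u:(2s_i-1)u(i)\ge0\text{ for all }i\}$$

has nonempty interior. Put $D_s=\operatorname{diag}(s)$ and $L_s=\operatorname{im}(D_s\widetilde X)$. A *label* $a=(s^{(1)},\dots,s^{(m)})$ is an ordered tuple of patterns. Its strict cell $C_a$ consists of the parameters with $u_j\in\operatorname{int}K_{s^{(j)}}$ for all $j$. A *flip* $(j,i)$ turns $a$ into another label $b$ by changing only $s^{(j)}_i$. The two cells then share a *true wall*, on which $u_j(i)$ is the only zero preactivation.

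By [GD, Propositions 1 and 2], the images of the cell and of the wall have Zariski closures

$$V_a=\mathbb R\mathbf 1+\sum_{k=1}^mL_{s^{(k)}},\qquad G_{a,b}=\Big\{\beta\mathbf 1+\sum_{k=1}^mD_{s^{(k)}}\widetilde Xz_k:\ z_j(i)=0\Big\}\subseteq V_a\cap V_b.$$

The reason is that $E_X$ is linear on the cell or wall once nonzero output weights are fixed, and its image is then relatively open in the displayed subspace. The space $V_a$ is called a *branch*, and vectors in $(V_a\cap V_b)\setminus G_{a,b}$ are *ghost directions*. Some branch equals $\mathbb R^n$ exactly when $m\ge m_{\rm sat}$ [GD, Proposition 10].

The vertices of $\Gamma_G(y)$ are the labels with $y\in V_a$, and its edges are the flips with $y\in G_{a,b}$. If fits in $C_a$ and $C_b$ are joined within $\mathcal F_y$, then $a$ and $b$ are joined in $\Gamma_G(y)$ [GD, Theorem 4]. Moreover, for $a\ne b$, every parameter path between such fits reaches loss $\|E_X(\theta)-y\|^2/(2n)$ at least

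$$\min_{P:a\rightsquigarrow b}\ \max_{(c,c')\in P}\ \frac{\operatorname{dist}(y,G_{c,c'})^2}{2n},\tag{1}$$

where $P$ ranges over all sequences of flips from $a$ to $b$ [GD, Corollary 17].

### 2.2 Related work

**Jacobian rank and output dimension.** The rank of the evaluation map is studied as batch functional dimension (Grigsby et al., 2025; Bona-Pellissier et al., 2024). Interpolation with $O(n/d)$ units goes back to Baum (1988) for threshold units and is proved for ReLU units by Bubeck et al. (2020). Karhadkar et al. (2023) give width conditions under which most activation patterns have a full-rank Jacobian, for generic or univariate data. Up to the output bias, a branch is also the output space of a network with frozen gates (Fiat et al., 2019).

**Connectivity of solutions.** Nguyen (2019; 2021) obtains connected sublevel sets from a layer of width proportional to $n$, under assumptions on the activation and architecture. Kim et al. (2025) describe width transitions for regularized optima. Exchanging neurons through a spare unit is a standard device (Kuditipudi et al., 2019; Şimşek et al., 2021), and we use it in the last step of our proof. The main work here is to produce a spare unit from an arbitrary label.

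**Algebraic methods.** Finkel et al. (2026) determine ideals of ReLU pattern varieties using a wall graph. Their graph joins activation patterns on input space and is different from $\Gamma_G(y)$. Our proof borrows a dimension inequality for coordinatewise products of linear codes (Randriambololona, 2015; see Mirandola & Zémor, 2015, Theorem 2.5).

**Relation to prior work.** The closest work is [GD], from which we take the graph, the wall-image formula, and one explicit full-rank label. That paper gives a width transition for affinely independent batches, where $n\le d+1$, but no connectivity threshold for its graph on larger batches. The rank results above construct or count full-rank labels. We show that a fixed one can be reached from every label without losing an output direction.

## 3 THE REACH OF THE GHOST OBSTRUCTION

### 3.1 Connectivity above saturation

Call a flip from $a$ to $b$ *ascending* if $V_a\subseteq G_{a,b}$. Along a sequence of ascending flips, every branch and every wall-image closure contains the initial branch.

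**Theorem 1 (One neuron above saturation).** *Let $X$ be in affine general position, $n\ge d+2$, and $m\ge m_{\rm sat}+1$. There is a label $a^*$ with $V_{a^*}=\mathbb R^n$ that can be reached from every label by ascending flips. Consequently, $\Gamma_G(y)$ is nonempty and connected for every $y\in\mathbb R^n$.*

The five-point example of [GD] has $(n,d,m)=(5,1,2)$. By Theorem 1, a third neuron removes the obstruction for every target and every five distinct inputs on the line.

One might hope to strengthen the test by using the signed cells of [GD, Section 3.3]. For $\varepsilon\in\{\pm1\}^m$, the closed signed cell $(a,\varepsilon)$ is defined by $u_j\in K_{s^{(j)}}$ and $\varepsilon_j\alpha_j\ge0$ for all $j$. Let $\Gamma^{\rm Zar}_\pm(y)$ have as vertices the pairs $(a,\varepsilon)$ with $y\in V_a$. Join two vertices when $y$ lies in the Zariski closure of the image of the intersection of their cells. The intersection may have any codimension.

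**Corollary 2 (Closure tests separate nothing).** *Under the assumptions of Theorem 1, $\Gamma^{\rm Zar}_\pm(y)$ is connected for every $y$, and the bound (1) is zero for any two fits in distinct strict cells.*

Appendix B proves both statements.

### 3.2 Sharpness and undetected barriers

**Proposition 3 (Sharpness).** *Let $X$ be in affine general position.*

1. *If $2\le m\le(n-1)/(d+1)$, there is a realizable target $y$ for which $\Gamma_G(y)$ has at least $m!$ isolated vertices.*
2. *If $d=1$ and $n=2m\ge6$, there is a realizable target $y$ for which $\Gamma_G(y)$ has at least $(m-1)!$ components.*

Thus $m_{\rm sat}+1$ is the exact threshold for every batch in general position when $(n-1)/(d+1)$ is an integer at least two, and also when $d=1$ and $n\ge5$. In the other cases, $m_{\rm sat}$ is the only width $m\ge2$ that we may leave undecided.

Connectivity of the graph does not mean that the barriers have disappeared.

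**Proposition 4 (Persistent barriers).** *Let $2\le m\le(n-1)/2-d$. There is a nonempty open set of batches in affine general position, each having a target with $m!$ fits in strict cells that are pairwise separated by positive loss barriers.*

For $m_{\rm sat}+1\le m\le(n-1)/2-d$, these fibers have at least $m!$ components, while both closure graphs are connected and (1) is zero. We do not claim that the upper end of this range is optimal. The proofs are in Appendix C.

### 3.3 Paths with nonsingular tangent kernel

Call $\theta$ *regular* if it lies in a strict cell or on a true wall, and the restriction of $E_X$ to that cell or wall has surjective differential at $\theta$. In a strict cell, this says that the empirical neural tangent kernel $DE_X\,DE_X^\top$ (Jacot et al., 2018) is positive definite. On a wall, it implies that both one-sided kernels are positive definite.

**Corollary 5 (Regular parameters).** *Under the assumptions of Theorem 1, the set of regular parameters is nonempty and path connected. If instead $m=(n-1)/(d+1)\ge2$, it has at least $m!$ path components.*

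There are no regular parameters when $m<m_{\rm sat}$, so this set becomes connected at most one neuron after it becomes nonempty. The paths in Corollary 5 need not preserve the output. The proof is in Appendix B.2.

## 4 GROWING A BRANCH ONE WALL AT A TIME

### 4.1 Free flips and traps

We move a set $J\subseteq[m]$ of neurons relative to a fixed *base* subspace $W\subseteq\mathbb R^n$. Define the span and the space of relations by

$$V^W_J(a)=W+\sum_{j\in J}L_{s^{(j)}},\qquad N^W_J(a)=\Big\{(u_j)_{j\in J}:\sum_{j\in J}D_{s^{(j)}}\widetilde Xu_j\in W\Big\}.$$

Then

$$\dim V^W_J(a)=\dim W+(d+1)|J|-\dim N^W_J(a).\tag{2}$$

We say that $J$ is *independent over $W$* at $a$ if $N^W_J(a)=0$. A flip $(j,i)$ with $j\in J$ is *$(J,W)$-free* at $a$ if some $u\in N^W_J(a)$ has $u_j(i)\ne0$. Such a relation can be used to satisfy the wall equation, so a free flip never shrinks the span (Lemma 9). The difficulty is that free flips may also fail to enlarge it.

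Let $\mathcal C$ be the set of labels reachable from $a$ by $(J,W)$-free flips. We call $(J,W,a)$ a *trap*, with class $\mathcal C$ and span $V$, if:

- $N^W_J(a)\neq0$;
- $V^W_J(b)=V$ for all $b\in\mathcal C$;
- at least $d+1$ coordinate vectors $e_i$ lie outside $V$.

The trap is *minimal* if no $(J',W,b)$ with $J'\subsetneq J$ and $b\in\mathcal C$ is a trap.

**Example 1 (A trapped neuron).** Take $X=(1,\dots,7)$ and $W=\mathbb R\mathbf 1+L_{1100000}+L_{1111100}$. The vectors in $W$ are those that are affine on $\{3,4,5\}$ and constant on $\{6,7\}$. For a single neuron with pattern $1110000$, the relations are the $u$ with $u(3)=0$. For pattern $1111000$, they are the $u$ with $u(5)=0$. The neuron can therefore only move back and forth across sample 4, and its span is always $\{y:y_6=y_7\}$.

### 4.2 A dimension count for traps

Write $\mathsf{Aff}=\operatorname{im}\widetilde X$. For a subspace $S\subseteq\mathbb R^n$, let $\mathsf{Aff}*S$ be the span of the coordinatewise products $f\odot g$ with $f\in\mathsf{Aff}$ and $g\in S$. In particular, $S\subseteq\mathsf{Aff}*S$ and $L_s=\mathsf{Aff}*\mathbb Rs$.

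**Theorem 6 (Trap inequality).** *A minimal trap $(J,W,a)$ with span $V$ satisfies*

$$\dim V=\dim W+(d+1)|J|-1.\tag{3}$$

*For every subspace $S_0$ with $\mathsf{Aff}*S_0\subseteq W$, there is a subspace $S\supseteq S_0$ such that*

$$\dim S\ge\dim S_0+(d+1)|J|,\qquad \mathsf{Aff}*S\subseteq V.\tag{4}$$

For the two kinds of base that we need, (3) leaves too little room for the product in (4). These bases therefore admit no traps.

**Theorem 7 (Expansion).** *Fix any label and any $J\subseteq[m]$.*

1. *For $W=\mathbb R\mathbf 1$, some sequence of $(J,W)$-free flips reaches a label at which $J$ is independent over $W$ or $V^W_J$ contains all but at most $d$ coordinate vectors.*
2. *For $W=\mathsf{Aff}+\mathbb R^Z$ with $Z\subseteq[n]$, some sequence of $(J,W)$-free flips reaches a label at which*
$$\dim V^W_J=\min\{n,\ \dim W+(d+1)|J|\}.$$

This also gives information about the maximal branches that generate the intersection lattice of [GD].

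**Corollary 8 (Dimension of maximal branches).** *If $X$ is in affine general position and $n\ge m(d+1)+d$, then every maximal branch has dimension $m(d+1)+1$.*

All three statements are proved in Appendix A.

## 5 CONCLUSION

For inputs in general position, the wall-closure obstruction works up to the parameter-counting threshold and separates nothing from width $m_{\rm sat}+1$ onward. Adding signs or faces of higher codimension to the closure test does not extend this range, although actual barriers persist well beyond it for $d\ge2$ and large $n$. Two questions remain open: connectivity at width $m_{\rm sat}$ when $d\ge2$ and $d+1$ does not divide $n-1$, and the length of the shortest ascending sequences.

## A FREE FLIPS, TRAPS, AND EXPANSION

### A.1 Elementary properties

We use three consequences of general position.

- **(P1)** The values $u(i)$ can be prescribed arbitrarily on any set of at most $d+1$ samples.
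- **(P2)** Any two patterns are joined by flips that change each differing coordinate once and change no other coordinate. To see this, follow a generic segment between the interiors of their cones.
- **(P3)** A generator $v$ of an extreme ray of $K_s$ vanishes at exactly $d$ samples. By (P1), every choice of signs on these samples occurs near $v$.

**Lemma 9 (Free flips).**

1. *If $(j,i)$ is a $(J,W)$-free flip from $a$ to $b$, then $V^W_J(a)+\mathbb Re_i\subseteq V^W_J(b)$. If $(J,W)=([m],\mathbb R\mathbf 1)$, the flip is ascending.*
2. *If $J'\subseteq J$ and $W'\subseteq V^W_{J\setminus J'}(a)$, then every sequence of $(J',W')$-free flips from $a$ consists of $(J,W)$-free flips.*

*Proof.* Let $u\in N^W_J(a)$ satisfy $u_j(i)\neq0$, and let $f=w+\sum_{k\in J}D_{s^{(k)}}\widetilde Xz_k$ with $w\in W$. By adding a multiple of $u$ to $z$ and adjusting $w$, we may assume $z_j(i)=0$. The flip does not change this expression. Hence $f\in V^W_J(b)$, and $f\in G_{a,b}$ when $(J,W)=([m],\mathbb R\mathbf 1)$. Evaluating $u$ with the patterns of $b$ gives an element of $W$ plus $\pm u_j(i)e_i$. Thus $e_i\in V^W_J(b)$.

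For the second part, the hypothesis on $W'$ lets us extend each element of $N^{W'}_{J'}(a)$ to an element of $N^W_J(a)$. The hypothesis persists because the neurons in $J\setminus J'$ do not move. ∎

Given $J$, $W$ and a label, to *maximize* will mean to pass to a label that is reachable by $(J,W)$-free flips and has the largest possible $\dim V^W_J$. By Lemma 9, further free flips leave the span unchanged. After maximizing, therefore, either $J$ is independent over $W$, or the span misses at most $d$ coordinate vectors, or we have a trap.

Every trap $(J,W,a)$ with class $\mathcal C$ contains a minimal one. Indeed, choose a trap $(J',W,b)$ with $J'\subseteq J$, $b\in\mathcal C$ and $|J'|$ smallest. Its class lies in $\mathcal C$ by Lemma 9(2), so it is minimal.

### A.2 Corners of a trap

Fix a trap $(J,W,a)$ with class $\mathcal C$ and span $V$. By (2), $N^W_J(b)\ne0$ for every $b\in\mathcal C$.

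For $j\in J$, let $Q_j$ be the convex cone generated by the cones $K_s$, where $s$ ranges over the patterns taken by neuron $j$ in $\mathcal C$. By Lemma 9(1), no sample with $e_i\notin V$ is ever flipped. There are at least $d+1$ such samples, so $Q_j$ is pointed. It is also polyhedral and full dimensional.

Call a generator of an extreme ray of $Q_j$ a *corner* of $j$. The corners generate $Q_j$ and span $\mathbb R^{d+1}$. Each corner lies in $K_s$ for some pattern $s$ taken by $j$.

**Lemma 10 (Relations at a corner).** *Let $v$ be a corner of $j$. Suppose that neuron $j$ has pattern $s$ in $b\in\mathcal C$ and that $v\in K_s$. Then $u_j\in\mathbb Rv$ for every $u\in N^W_J(b)$.*

*Proof.* Since $K_s\subseteq Q_j$, the ray of $v$ is extreme in $K_s$. By (P3), its zero set $I\subseteq[n]$ has $d$ elements.

Suppose $u_j\notin\mathbb Rv$. Then $u_j(i)\ne0$ for some $i\in I$. Changing $s$ at $i$ gives a pattern $t$ by (P3), and this flip is free. Hence $K_t\subseteq Q_j$.

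Choose $z$ with $z(i)=1$ and $z=0$ on $I\setminus\{i\}$. For small $\epsilon>0$, both $v+\epsilon z$ and $v-\epsilon z$ lie in $K_s\cup K_t\subseteq Q_j$. Since $z\notin\mathbb Rv$, this contradicts extremality. ∎

### A.3 Proof of the trap inequality

*Proof of Theorem 6.* We use induction on $|J|$, simultaneously for all $W$ and $S_0$. Let $\mathcal C$ be the class of the trap. Minimality gives the following property.

> **(M)** From any $b\in\mathcal C$, any proper subset $J'\subsetneq J$ can be made independent over $W$ by $(J',W)$-free flips. These flips stay in $\mathcal C$ and do not shrink $V^W_{J'}$.

To see this, maximize for $(J',W)$. The resulting span lies in $V$, so it misses at least $d+1$ coordinate vectors, and minimality excludes a trap.

Let $v$ be a corner of $j$. Choose $b\in\mathcal C$ in which neuron $j$ has a pattern $s$ with $v\in K_s$. By (M), we may assume that $J\setminus\{j\}$ is independent over $W$ at $b$. Then $u\mapsto u_j$ is injective on $N^W_J(b)\neq0$, and Lemma 10 shows that its image is $\mathbb Rv$. Together with (2), this proves (3). The relation with $u_j=v$ also gives

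$$\mathrm{ReLU}(\widetilde Xv)=D_s\widetilde Xv\in V^W_{J\setminus\{j\}}(b).\tag{5}$$

We prove (4) in two cases. By (5), the first always applies when $|J|=1$, and it does not use the induction hypothesis.

**Case 1: $\mathrm{ReLU}(\widetilde Xv)\in W$ for every corner $v$ of every $j\in J$.**

Let $P$ be the set of samples changed by some free flip within $\mathcal C$. Let $S$ be the sum of $S_0$ and the span of all patterns taken in $\mathcal C$ by neurons of $J$. Then $\mathsf{Aff}*S\subseteq V$. Taking differences of adjacent patterns shows that $\mathbb R^P\subseteq S$.

Any two patterns of neuron $j$ agree outside $P$. Hence $D_s\widetilde Xv\in W+\mathbb R^P$ for every such pattern $s$ and every corner $v$ of $j$. Since the corners span $\mathbb R^{d+1}$, we obtain

$$V=W+\mathbb R^P=W+S.\tag{6}$$

By (3), $\dim S=\dim(S\cap W)+(d+1)|J|-1$. As $S_0\subseteq S\cap W$, it suffices to show that this inclusion is strict. Suppose instead that $S\cap W=S_0$.

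Put $P_0=\{i\in P:e_i\notin W\}$. We claim that $W\cap\mathbb R^{P_0}=0$. Otherwise, take a nonzero $f$ of smallest support in this intersection. Its support has at least two elements. Also $f\in S\cap W=S_0$, so its product with any element of $\mathsf{Aff}$ lies in $W$. Multiplying by an affine function that vanishes at one support point but not at another contradicts minimality of the support. This proves the claim. Since $\mathbb R^{P\setminus P_0}\subseteq W$, it follows that

$$\text{every vector in }W\cap\mathbb R^P\text{ vanishes on }P_0.\tag{7}$$

Fix $j\in J$. By (6), one of its patterns can be written as $w+c$ with $w\in W$ and $c\in\mathbb R^P$. Then $w\in S\cap W=S_0$, and $s-w\in\mathbb R^P$ for every pattern $s$ taken by $j$. For a corner $v$ of $j$, choose such an $s$ with $v\in K_s$. The vector

$$(s-w)\odot\widetilde Xv=\mathrm{ReLU}(\widetilde Xv)-w\odot\widetilde Xv$$

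lies in $W\cap\mathbb R^P$. By (7),

$$\mathrm{ReLU}(v(i))=w_i\,v(i)\qquad\text{for all }i\in P_0\text{ and all corners }v\text{ of }j.$$

If neuron $j$ were flipped at some $i\in P_0$, then $Q_j$ would meet both open sides of the hyperplane $u(i)=0$. It would have one corner with $v(i)>0$ and another with $v(i)<0$, forcing both $w_i=1$ and $w_i=0$.

Thus no neuron is flipped at a sample of $P_0$, which means $P_0=\varnothing$. Now (6) gives $V=W$. This contradicts (3), because $(d+1)|J|\ge2$.

**Case 2: $r=\mathrm{ReLU}(\widetilde Xv)\notin W$ for some corner $v$ of some $j\in J$.**

Call $J'\subseteq J$ *filled* at $b\in\mathcal C$ if there is a subspace $S'\supseteq S_0$ with

$$\dim S'\ge\dim S_0+(d+1)|J'|,\qquad\mathsf{Aff}*S'\subseteq V^W_{J'}(b).$$

We must show that $J$ is filled at some label of $\mathcal C$.

*Step 1: a nonempty filled set exists.* Put $W'=W+\mathbb Rr$. Start at a label of $\mathcal C$ in which neuron $j$ has a pattern $s$ with $v\in K_s$, and maximize for $(J\setminus\{j\},W')$. Since $W'\subseteq W+L_s$, Lemma 9(2) shows that the resulting label $b$ lies in $\mathcal C$.

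Take a nonzero $u\in N^W_J(b)$. Lemma 10 gives $u_j\in\mathbb Rv$, so the other components of $u$ form a relation over $W'$. They are not all zero, because $r\notin W$. The span $V^{W'}_{J\setminus\{j\}}(b)$ lies in $V$. Hence $(J\setminus\{j\},W',b)$ is a trap.

Let $(J_1,W',b_1)$ be a minimal trap contained in it. Then $b_1\in\mathcal C$ and $0<|J_1|<|J|$. By induction, there is $S_1\supseteq S_0$ with

$$\dim S_1\ge\dim S_0+(d+1)|J_1|,\qquad \mathsf{Aff}*S_1\subseteq V^{W'}_{J_1}(b_1).$$

Use (M) to pass from $b_1$ to a label $b_2\in\mathcal C$ at which $J_1$ is independent over $W$. The flips used are also $(J_1,W')$-free, so $b_2$ belongs to the class of the smaller trap. Consequently,

$$V^{W'}_{J_1}(b_2)=V^{W'}_{J_1}(b_1),\qquad N^{W'}_{J_1}(b_2)\ne0,\qquad N^W_{J_1}(b_2)=0.$$

The last two statements imply $r\in V^W_{J_1}(b_2)$. Thus $V^W_{J_1}(b_2)=V^{W'}_{J_1}(b_2)$, and $J_1$ is filled at $b_2$.

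*Step 2: a nonempty proper filled set can be enlarged.* Suppose $\varnothing\ne J_1\subsetneq J$ is filled at $b$, with subspace $S_1$. The flips in (M) do not shrink its span, so we may assume that $J_1$ is independent over $W$ at $b$. Put $W_1=V^W_{J_1}(b)$. Then $\mathsf{Aff}*S_1\subseteq W_1$ and $\dim W_1=\dim W+(d+1)|J_1|$.

By Lemma 9(2), all $(J\setminus J_1,W_1)$-free flips from $b$ stay in $\mathcal C$, and the corresponding span is always $V$. Equations (2) and (3) show that the relation space is one dimensional. Hence $(J\setminus J_1,W_1,b)$ is a trap.

Take a minimal trap $(J_2,W_1,b')$ contained in it. We have $0<|J_2|<|J|$, and $b'\in\mathcal C$ agrees with $b$ on $J_1$. The induction hypothesis, applied with $S_1$ in place of $S_0$, gives $S_2\supseteq S_1$ with

$$\dim S_2\ge\dim S_1+(d+1)|J_2|,\qquad \mathsf{Aff}*S_2\subseteq V^{W_1}_{J_2}(b')=V^W_{J_1\cup J_2}(b').$$

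Thus $J_1\cup J_2$ is filled at $b'$. Repeating Step 2 shows that $J$ is filled, which is (4). ∎

### A.4 Proof of expansion

The next lemma is the case we need of the product inequality for maximum distance separable codes cited in Section 2.2. We include a proof over $\mathbb R$.

**Lemma 11 (Product inequality).** *If $\mathbf 1\in S$, then $\dim(\mathsf{Aff}*S)\ge\min\{n,\dim S+d\}$.*

*Proof.* Choose $I\subseteq[n]$ such that restriction $S\to\mathbb R^I$ is bijective. Choose $T\subseteq[n]\setminus I$ of size $\min\{d,n-|I|\}$.

For $i\in I$, take $f\in S$ restricting to $e_i$ on $I$. By (P1), there is an affine function equal to one at $i$ and zero on $T$. Its product with $f$ restricts to $e_i$ on $I\cup T$. Moreover, $\mathsf{Aff}\subseteq\mathsf{Aff}*S$ restricts onto $\mathbb R^T$. Hence $\mathsf{Aff}*S$ restricts onto $\mathbb R^{I\cup T}$. ∎

*Proof of Theorem 7.* Suppose that one of the stated bases admits a trap. Take a minimal one, with neuron set $J'$ and span $V$. Apply Theorem 6 with $S_0=0$ in the first case and $S_0=\mathbb R\mathbf 1+\mathbb R^Z$ in the second.

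In both cases, $\dim W\le\dim S_0+d$. Also $\mathbf 1\in S$. This is immediate in the second case. In the first, $S\subseteq V$ and $\dim S\ge(d+1)|J'|=\dim V$, so $S=V$. Now

$$\dim(\mathsf{Aff}*S)\le\dim V=\dim W+(d+1)|J'|-1\le\dim S+d-1.$$

Lemma 11 forces $\mathsf{Aff}*S=\mathbb R^n$. Then $V=\mathbb R^n$, contrary to the definition of a trap.

Maximizing therefore ends with $J$ independent or with a span that misses at most $d$ coordinate vectors. This proves the first part. For the second, (P1) shows that a subspace containing $\mathsf{Aff}$ and all but at most $d$ coordinate vectors is $\mathbb R^n$. ∎

*Proof of Corollary 8.* Apply Theorem 7(1) with $J=[m]$. The final branch contains the initial one. If $J$ is independent, its dimension is $m(d+1)+1$. Otherwise it contains $\mathbf 1$ and at least $n-d$ coordinate vectors, so its dimension is at least $n-d+1\ge m(d+1)+1$. No branch has larger dimension. ∎

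## B CONNECTIVITY ABOVE SATURATION

### B.1 Reaching a common label

Write $\mu=m_{\rm sat}$, and order the samples by a linear functional that takes distinct values on them. We use the patterns from [GD, Proposition 10]. For $1\le k\le\mu$, let

$$Z_k=\{1,\dots,(k-1)(d+1)+1\}.$$

Let $t_1=\mathbf 1-e_1$, and let $t_k$ be the indicator of $Z_k$ for $k\ge2$.

For any vertex $x_p$ of the convex hull of $X$, the vector $\mathbf 1-e_p$ is a pattern, and

$$\mathbb R\mathbf 1+L_{\mathbf 1-e_p}=\mathsf{Aff}+\mathbb Re_p.\tag{8}$$

This space has dimension $d+2$. By (P1) and induction,

$$W_k:=\mathbb R\mathbf 1+\sum_{h\le k}L_{t_h}=\mathsf{Aff}+\mathbb R^{Z_k},\qquad\dim W_k=\min\{n,k(d+1)+1\}.\tag{9}$$

Set $a^*=(t_1,\dots,t_\mu,0,\dots,0)$, so that $V_{a^*}=\mathbb R^n$.

*Proof of Theorem 1.* By Lemma 9, a $(J,W)$-free flip is ascending whenever $W$ lies in the span of the bias and the neurons outside $J$. Every flip below is of this kind.

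Call a neuron *spare* if the other neurons and the bias span $\mathbb R^n$. All flips of a spare neuron $j$ are $(\{j\},\mathbb R^n)$-free. By (P2), it can be moved to any pattern.

**Step 1: producing a spare neuron.** Apply Theorem 7(1) to $J=[\mu]$, and call the resulting span $U$. If $J$ is independent, then $\dim U=\mu(d+1)+1\ge n$, and neuron $\mu+1$ is spare.

Otherwise $B=\{i:e_i\notin U\}$ has at most $d$ elements. The convex hull of $X$ has at least $d+1$ vertices, so it has a vertex $x_p$ with $p\notin B$. Move neuron $\mu+1$ to $\mathbf 1-e_p$ as in (P2). This never deactivates a sample of $B$.

Consider one of these flips, at sample $i$ and from pattern $s$. The sample $i$ is not among the active samples in $B$. By (P1), some $u$ vanishes on those samples and has $u(i)=1$. Then $D_s\widetilde Xu\in\mathbb R^{[n]\setminus B}\subseteq U$, so the flip is $(\{\mu+1\},U)$-free.

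By (8), neuron $\mu+1$ and the bias now span $\mathsf{Aff}+\mathbb Re_p$. Apply Theorem 7(2) with this base and $J=[\mu-1]$. Since

$$d+2+(\mu-1)(d+1)=\mu(d+1)+1\ge n,$$

the resulting span is $\mathbb R^n$. Neuron $\mu$ is now spare.

**Step 2: installing $t_1,\dots,t_\mu$.** Suppose that $k-1$ designated neurons hold $t_1,\dots,t_{k-1}$, where $1\le k\le\mu$, and that another neuron is spare. Move that neuron to $t_k$ and designate it.

Choose a set $J$ of $\mu-k$ undesignated neurons, and apply Theorem 7(2) with base $W_k$. By (9), these neurons and $W_k$ then span $\mathbb R^n$. Since $m\ge\mu+1$, an undesignated neuron outside $J$ remains, and it is spare. By induction, we reach a label in which $\mu$ designated neurons hold $t_1,\dots,t_\mu$.

**Step 3: sorting.** Every undesignated neuron is now spare. It can move to any $t_h$ and replace the designated holder of that pattern, which then becomes spare.

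Process $h=1,\dots,\mu$ in order. If neuron $h$ is the designated holder of some $t_{h'}$ with $h'>h$, first replace it by an undesignated neuron. Then make neuron $h$ the holder of $t_h$, unless it already is. Neurons $1,\dots,h-1$ are not affected. Finally, move the undesignated neurons to the zero pattern. This reaches $a^*$.

If $y\in V_a$, every branch and wall-image closure on the ascending sequence from $a$ to $a^*$ contains $y$. Since $a^*$ is a vertex of $\Gamma_G(y)$ for every $y$, the graph is nonempty and connected. ∎

### B.2 Signs and regular parameters

Step 3 also shows that, starting from $a^*$, any prescribed neuron can be made spare by ascending flips. All branches and wall-image closures on this excursion equal $\mathbb R^n$, so it can be retraced.

*Proof of Corollary 2.* The bound (1) vanishes because $\Gamma_G(y)$ is connected.

The closure of a wall image is $G_{a,b}$ for every fixed choice of nonzero output weights. Hence each edge of $\Gamma_G(y)$ gives an edge of $\Gamma_\pm^{\rm Zar}(y)$ for every $\varepsilon$, and each vertex $(a,\varepsilon)$ is joined to $(a^*,\varepsilon)$.

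At a label where neuron $j$ is spare, two signed cells differing only in $\varepsilon_j$ intersect along $\alpha_j=0$. The image of this intersection has closure $\mathbb R^n$. The excursions above therefore let us change the signs one at a time. ∎

*Proof of Corollary 5.* When all output weights are nonzero, the image of the differential is $V_a$ in the cell $C_a$ and $G_{a,b}$ along a true wall. Regularity is an open condition within a cell or wall. From any regular point, we can therefore move through regular points until all output weights are nonzero, and then step into an adjacent cell if necessary. We arrive in a cell $C_a$ with $V_a=\mathbb R^n$.

Keep the output weights fixed and follow the ascending sequence to $a^*$, using straight segments within the convex cells. All branches and wall-image closures encountered equal $\mathbb R^n$, so the path is regular.

For each $j$ in turn, make neuron $j$ spare, move $\alpha_j$ to $1$, and return to $a^*$. While $\alpha_j$ changes, the other neurons keep the differential surjective. We end in the nonempty convex set $C_{a^*}\cap\{\alpha_1=\dots=\alpha_m=1\}$, which consists of regular points.

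If $n=m(d+1)+1$, then $\dim G_{a,b}\le m(d+1)<n$ for every flip, so no wall point is regular. By (9), each of the $m!$ permutations of $(t_1,\dots,t_m)$ labels a cell containing regular points. These cells belong to different path components of the union of the strict cells. ∎

## C SHARPNESS AND PERSISTENT BARRIERS

### C.1 Disconnected wall-closure graphs

*Proof of Proposition 3.* Let $a=(t_1,\dots,t_m)$.

In the first part, (9) gives $\dim V_a=m(d+1)+1$, while $\dim G_{a,b}\le m(d+1)$ for every flip from $a$. The image $E_X(C_a)$ contains a relatively open subset of $V_a$. Choose $y$ in this subset and outside the finitely many $G_{a,b}$. Then $a$ is isolated in $\Gamma_G(y)$, and so is each of its $m!$ distinct permutations.

In the second part, $V_a=\mathbb R^n$. Choose $y\in E_X(C_a)$ outside all proper branches. A label with a repeated pattern has branch dimension at most $2m-1<n$, so the patterns at each vertex of $\Gamma_G(y)$ are distinct. The cones $K_s\subseteq\mathbb R^2$ are arranged cyclically, and each edge moves one neuron to an adjacent unoccupied cone. The cyclic order of the neurons is therefore constant on each component. The permutations of $a$ realize all $(m-1)!$ cyclic orders. ∎

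### C.2 Disconnected fibers at larger widths

*Proof of Proposition 4.* Write inputs as $(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and hidden vectors as $u_j=(w_j,c_j,b_j)$. For now, fix all output weights to one and put $\xi=(\beta_0,u_1,\dots,u_m)$. Let $\xi^*$ be given by $\beta_0=0$ and $u_j=(1,0,-2j)$.

**A limiting configuration.** Define

$$g_\xi(t)=\beta_0+\sum_j\mathrm{ReLU}(w_jt+b_j),$$

$$\Phi(\xi)=\Big(\big(g_\xi(t)\big)_{t=0}^{2m+2},\ \Big(\sum_j\mathrm{ReLU}(\pm c_{jk})\Big)_{1\le k<d,\ \pm}\Big).$$

We claim that $\xi^*$ is an isolated solution of $\Phi(\xi)=\Phi(\xi^*)$. The second group of coordinates forces every $c_j$ to vanish. On each interval $[2h,2h+2]$ with $0\le h\le m$, the convex function $g_\xi$ agrees with the affine function $g_{\xi^*}$ at both endpoints and at the midpoint. The two functions therefore agree on $[0,2m+2]$.

Near $\xi^*$, neuron $j$ has $w_j>0$ and is the only neuron with a kink near $2j$. Comparing kink locations and slope jumps gives $w_j=1$ and $b_j=-2j$, and then $\beta_0=0$. This proves the claim.

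Choose a closed ball $\mathcal B$ centered at $\xi^*$ that contains no other solution and on which no $u_j$ vanishes. In particular, $\mathcal B$ contains no nontrivial neuron permutation of $\xi^*$. Put

$$\delta=\min_{\xi\in\partial\mathcal B}\|\Phi(\xi)-\Phi(\xi^*)\|>0.$$

**Passing to general position.** Take the inputs $(t,0)$ for $t=0,\dots,2m+2$ and $(0,\pm\Lambda e_k)$ for $1\le k<d$. There are $2m+2d+1\le n$ of them. Let $\Phi_X$ list the network outputs at these inputs, with the second group divided by $\Lambda$. As $\Lambda\to\infty$, the map $\Phi_X$ converges to $\Phi$ uniformly on $\mathcal B$.

Fix $\Lambda$ so that $\|\Phi_X-\Phi\|<\delta/2$ on $\mathcal B$. This inequality survives small perturbations of the inputs. Add the remaining inputs arbitrarily. Keep only the batches in general position on which all preactivations of $\xi^*$ are nonzero. They form a nonempty open set.

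For such a batch, let $y=E_X(\xi^*)$. We have $\Phi_X(\xi)\ne\Phi_X(\xi^*)$ on $\partial\mathcal B$, so compactness gives

$$\eta=\min_{\xi\in\partial\mathcal B}\|E_X(\xi)-y\|>0.$$

**The barrier.** Consider any path in the full parameter space from $\xi^*$ to a nontrivial permutation of it, with unit output weights at both ends. Its image under

$$\theta\longmapsto(\beta_0,|\alpha_1|u_1,\dots,|\alpha_m|u_m)$$

starts at the center of $\mathcal B$ and ends outside $\mathcal B$. Up to and including the first time it meets $\partial\mathcal B$, no $\alpha_j$ can vanish. All output weights are thus positive at that time, and the displayed map preserves the output. The loss there is at least $\eta^2/(2n)$. By symmetry, this barrier separates any two of the $m!$ permuted fits. ∎
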